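# A CUBE-ROOT LAW FOR THE OUTAGE CONSTRAINED SUM RATE OF LARGE-ARRAY MISO INTERFERENCE CHANNELS WITH GAUSSIAN SIGNALING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies outage constrained sum rate maximization in a $K$-user quasi-static multiple-input single-output interference channel. The transmitters know only the channel covariance matrices, and each receiver knows its incoming channels. When all covariance eigenvalues lie in a fixed positive interval, beamforming has multiplexing gain at most one. We show that the optimal gain over all Gaussian space-time signals, proper or improper, is of order $K^{1/3}$. This holds when the cross-link covariance matrices of each transmitter are uniformly linearly independent and the number of antennas is at least the signal-to-noise ratio. The proposed scheme needs no feedback or data sharing, but its block length is exponential in the number of antennas. The matching upper bound extends to arbitrary codes when the cross-link covariance matrices of each transmitter differ in norm by at most a small multiple of $K^{-1/3}$. This determines the outage sum capacity of an explicit family of networks to within a constant factor.

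***Index Terms***— Interference channel, outage probability, channel distribution information, multiplexing gain, improper signaling

## 1. INTRODUCTION

Coordination among base stations is limited by what they know about the channels. In a $K$-user multiple-input single-output interference channel (MISO IFC) with only channel distribution information (CDI) at the transmitters, a natural objective is the largest sum rate that meets a given outage probability. Li, Chang, Lin and Chi [1] studied this problem for transmit beamforming. They stated that it is NP-hard and gave a pricing algorithm whose convergent points satisfy the Karush-Kuhn-Tucker conditions. Other algorithms and the hardness proof appear in [2, 3]. These works optimize over beamformers, and leave open how much throughput CDI can support with better signals.

Existing results suggest that the answer is small. With instantaneous channel state information (CSI) and time-varying channels, interference alignment attains multiplexing gain $K/2$ [4]. For a fixed number of antennas, the gain collapses to one when the channel process has bounded densities given the transmitters' knowledge [5]. The multiplexing gains obtained from covariance matrices in [6, 7] come from rank deficiency, and blind alignment [8] relies on special patterns of channel variation. Linearly independent covariance matrices overcome pilot contamination in large arrays [9], but the transmitters there have instantaneous channel estimates. We know of no published scheme for the MISO IFC that obtains a gain growing with $K$ from well-conditioned covariance matrices alone.

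In this paper, we construct such a scheme. For quasi-static channels, uniformly linearly independent cross-link covariance matrices, and at least as many antennas as the signal-to-noise ratio (SNR), its multiplexing gain is at least $K^{1/3}/5$. The users first transmit with controlled collisions. Each transmitter then broadcasts a short signal from which every other receiver extracts the particular symbol that disturbed it. We also prove that the exponent $1/3$ is optimal among Gaussian signals, for all well-conditioned covariance matrices. It is optimal among all codes when the cross-link covariance matrices of each transmitter are sufficiently close to one another.

Several ingredients have precedents. Inverting channel statistics in a large array is used in [9, 10]. Anticommuting matrices underlie orthogonal space-time codes [11], and improper signals were used for alignment in [12]. Our collision pattern is the polynomial schedule of [13], and delivering overheard interference in a later phase follows [14]. The upper bound uses entropy inequalities for sums, as in [15], and compares several realizations of one channel, in the spirit of [16].

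## 2. SIGNAL MODEL AND PROBLEM STATEMENT

There are $K\ge2$ transmitters with $N_t$ antennas each, and $K$ single-antenna receivers. The channels $\boldsymbol h_{ki}\sim\mathcal{CN}(\mathbf 0,\mathbf Q_{ki})$ from transmitter $k$ to receiver $i$ are independent and stay fixed during transmission. All nodes know the covariance matrices, and receiver $i$ also knows $\{\boldsymbol h_{ki}\}_k$.

Over $T$ channel uses, transmitter $k$ sends a random matrix $\mathbf X_k\in\mathbb C^{T\times N_t}$. The matrices $\mathbf X_k$ are independent of one another and of the channels. Receiver $i$ observes

$$\boldsymbol y_i=\sum_{k=1}^K\mathbf X_k\overline{\boldsymbol h_{ki}}+\boldsymbol n_i,\qquad \boldsymbol n_i\sim\mathcal{CN}(\mathbf 0,\mathbf I_T), \tag{1}$$

where the bar denotes conjugation. For a given channel realization, single-user detection supports the rate $r_i=\frac1T I(\mathbf X_i;\boldsymbol y_i)$ in nats. Given an outage tolerance $\epsilon\in(0,1/2]$ and an SNR $P>0$, we consider

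$$\sup_{T,\{\mathbf X_i\},\{R_i\ge0\}}\ \sum_{i=1}^K R_i\quad\text{s.t.}\quad \text{Prob}\{r_i<R_i\}\le\epsilon,\quad \mathbb E\|\mathbf X_i\|_F^2\le TP\quad\forall i. \tag{2}$$

We denote the value of (2) by

- $S_{\rm BF}$ for beamforming with Gaussian symbols, which is the problem of [1] with equal weights;
- $S_{\rm P}$ for proper, i.e., circularly symmetric, Gaussian matrices $\mathbf X_k$;
- $S_{\rm G}$ when the real and imaginary parts of each $\mathbf X_k$ are zero-mean and jointly Gaussian;
- $S_{\rm all}$ for arbitrary input distributions.

Thus $S_{\rm BF}\le S_{\rm P}\le S_{\rm G}\le S_{\rm all}$. Unequal weights are treated in Section 5.

We use two assumptions, with constants $\kappa\ge1$ and $\gamma>0$.

**(A1)** $\kappa^{-1}\mathbf I\preceq\mathbf Q_{ki}\preceq\mathbf I$ for all $k,i$.

**(A2)** For every $k$, the Gram matrix $\boldsymbol\Gamma_k=[\text{Tr}(\mathbf Q_{ki}\mathbf Q_{kl})]_{i,l\ne k}$ satisfies $\boldsymbol\Gamma_k\succeq\gamma N_t\mathbf I$.

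Under (A1), no beam can avoid any receiver. Assumption (A2) is a quantitative form of the linear independence condition in [9]. Together they force $\gamma\le1$.

## 3. THE NATURE OF THE OPTIMAL SUM RATE

The first question is what conventional signals can achieve, even if they are optimized globally.

**Proposition 1** *Under* (A1),

$$S_{\rm BF}\le\log(1+P)+2\kappa,\qquad (1-\epsilon)S_{\rm P}\le\log(1+KP)+(K-1)\log\kappa .$$

In both bounds the coefficient of $\log P$ is independent of $K$. Improper signals behave differently.

**Theorem 1** *Assume* (A1) *and* (A2)*, and let $m$ be a prime power with $K^{1/4}\le m\le K$. Then Gaussian signals make the rates*

$$R_i=\frac{m}{m^3+2K}\,\log\left(1+\frac{\epsilon^2\gamma}{6\kappa K^2}\min\{P,N_t\}\right),\quad i=1,\dots,K, \tag{3}$$

*feasible for* (2)*. In particular, $S_{\rm G}$ is at least $K^{1/3}/5$ times the logarithm in* (3).

**Theorem 2** *Assume* (A1)*. The following bounds hold for every $N_t$ and $P$.*

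*(a) For Gaussian signals,*

$$(1-\epsilon)S_{\rm G}\le36K^{1/3}\log(1+6K^3P)+K\log(6\kappa K).$$

*(b) If $\|\mathbf Q_{ki}-\mathbf Q_{kl}\|\le1/(2\kappa K^{1/3})$ in spectral norm for all $k$ and all $i,l\ne k$, then*

$$(1-\epsilon)S_{\rm all}\le68\kappa K^{1/3}\log(1+3\kappa K^2P).$$

*(c) Without the condition in (b), its conclusion holds with $K^{1/2}$ in place of $K^{1/3}$.*

Theorem 1 is proved in Section 4. Theorem 2 and Proposition 1 are proved in the Appendix.

The proof of Theorem 2 bounds $\sum_i\mathbb E\,r_i$, which is at least $(1-\epsilon)\sum_iR_i$. By Fano's inequality, any code of length $T$ with average error probability at most $\epsilon$ at receiver $i$ satisfies $(1-\epsilon)R_i\le\mathbb E\,r_i+(\log2)/T$. Parts (b) and (c) therefore bound the outage sum capacity, whatever the decoders do.

Theorems 1 and 2(a) give the cube-root law.

**Corollary 1** *Fix $K,\kappa,\gamma,\epsilon$. Along any sequence of networks satisfying* (A1) *and* (A2) *with $P\to\infty$ and $N_t\ge P$,*

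$$\frac{K^{1/3}}5\le\liminf\frac{S_{\rm G}}{\log P}\le\limsup\frac{S_{\rm G}}{\log P}\le\frac{36K^{1/3}}{1-\epsilon},\qquad\text{whereas}\quad\limsup\frac{S_{\rm BF}}{\log P}\le1 .$$

## 4. PROPOSED TWO-PHASE SCHEME

### 4.1. Equivalent Quadratic Channel

A transmitter with CDI cannot predict a linear function of $\boldsymbol h\sim\mathcal{CN}(\mathbf 0,\mathbf Q)$. It can predict a quadratic form $\boldsymbol h^H\mathbf D\boldsymbol h$, which is close to $\text{Tr}(\mathbf D\mathbf Q)$ whenever $\|\mathbf D\|_F$ is small. The following lemma creates $m^2$ such channel coefficients in only $2m$ slots. A *slot* consists of $L=2^{mN_t}$ channel uses.

**Lemma 1** *Let $\nu>0$, and let $\mathbf D_{ab}$, $a,b=1,\dots,m$, be Hermitian $N_t\times N_t$ matrices with $\sum_{a,b}\|\mathbf D_{ab}\|_F^2\le\nu^2/(mN_t)$. Let $\boldsymbol s_{ab}\sim\mathcal{CN}(\mathbf 0,p\mathbf I_L)$ be independent. A transmitter that is alone for $2m$ slots can send a fixed real-linear function of $\{\boldsymbol s_{ab}\}$, of mean energy at most $m\nu pL$, from which a receiver with any channel $\boldsymbol h$ can form*

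$$\hat{\boldsymbol s}=\sum_{a,b}(\boldsymbol h^H\mathbf D_{ab}\boldsymbol h)\,\boldsymbol s_{ab}+\tilde{\boldsymbol n}. \tag{4}$$

*Given $\boldsymbol h$, the noise $\tilde{\boldsymbol n}$ is proper Gaussian and independent of the symbols. Its mean energy is $L\,\boldsymbol h^H\mathbf G\boldsymbol h$, for a fixed $\mathbf G\succeq\mathbf 0$ with $\mathrm{Tr}(\mathbf G)\le\nu$.*

*Proof:* Consider the $L\times L$ Jordan–Wigner matrices

$$\mathbf C_j=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(j-1)}\otimes\begin{bmatrix}0&1\\0&0\end{bmatrix}\otimes\mathbf I_2^{\otimes(mN_t-j)},\quad j=1,\dots,mN_t .$$

They satisfy $\mathbf C_j^H\mathbf C_l+\mathbf C_l\mathbf C_j^H=\delta_{jl}\mathbf I$. Hence $\mathbf C(\boldsymbol v)=\sum_jv_j\mathbf C_j$ obeys

$$\mathbf C(\boldsymbol u)^H\mathbf C(\boldsymbol v)+\mathbf C(\boldsymbol v)\mathbf C(\boldsymbol u)^H=(\boldsymbol u^H\boldsymbol v)\mathbf I,\qquad\|\mathbf C(\boldsymbol v)\|_F^2=\tfrac L2\|\boldsymbol v\|^2. \tag{5}$$

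Let $\theta^2=\nu/(mN_t)$, let $\boldsymbol e_a$ denote a standard basis vector, and define the $mN_t\times N_t$ matrices

$$\mathbf A_a=\theta\,\boldsymbol e_a\otimes\mathbf I_{N_t},\qquad\mathbf B_b=\theta^{-1}\sum_a\boldsymbol e_a\otimes\mathbf D_{ab}.$$

Then $\mathbf A_a^H\mathbf B_b=\mathbf D_{ab}$, $\sum_a\|\mathbf A_a\|_F^2=\nu$ and $\sum_b\|\mathbf B_b\|_F^2\le\nu$.

In slot $b\le m$, antenna $j$ sends $\sum_a\mathbf C(\mathbf A_a\boldsymbol e_j)^H\boldsymbol s_{ab}$. In slot $m+a$, it sends the conjugate of $\sum_b\mathbf C(\mathbf B_b\boldsymbol e_j)\boldsymbol s_{ab}$. By (5), each group of $m$ slots uses mean energy at most $m\nu pL/2$. After conjugating the second group, the receiver has

$$\boldsymbol z_b=\sum_a\mathbf C(\mathbf A_a\boldsymbol h)^H\boldsymbol s_{ab}+\boldsymbol n_b,\qquad\boldsymbol z'_a=\sum_b\mathbf C(\mathbf B_b\boldsymbol h)\boldsymbol s_{ab}+\boldsymbol n'_a .$$

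It forms

$$\hat{\boldsymbol s}=\sum_b\mathbf C(\mathbf B_b\boldsymbol h)\boldsymbol z_b+\sum_a\mathbf C(\mathbf A_a\boldsymbol h)^H\boldsymbol z'_a .$$

By (5), this equals (4) with $\mathbf G=\frac12\left(\sum_a\mathbf A_a^H\mathbf A_a+\sum_b\mathbf B_b^H\mathbf B_b\right)$. ■

### 4.2. Collision and Repair

Let $\mathbb F$ be the field with $m^2$ elements, and label its elements by the pairs $(a,b)$. Since $K\le m^4$, the users can be given distinct polynomials $f_1,\dots,f_K$ of degree at most one over $\mathbb F$. Users $k\ne i$ *collide at* $x\in\mathbb F$ if $f_k(x)=f_i(x)$. Any two users collide at most once.

Let $\boldsymbol b_{k,x}\in\{0,1\}^{K-1}$ indicate the users that collide with $k$ at $x$, and define

$$\mathbf D_{k,x}=\sum_{l\ne k}(\boldsymbol\Gamma_k^{-1}\boldsymbol b_{k,x})_l\,\mathbf Q_{kl}. \tag{6}$$

These matrices are Hermitian. By (A2) and $\sum_x\|\boldsymbol b_{k,x}\|^2\le K$,

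$$\text{Tr}(\mathbf D_{k,x}\mathbf Q_{ki})=(\boldsymbol b_{k,x})_i\quad(i\ne k),\qquad\sum_x\|\mathbf D_{k,x}\|_F^2=\sum_x\boldsymbol b_{k,x}^T\boldsymbol\Gamma_k^{-1}\boldsymbol b_{k,x}\le\frac K{\gamma N_t}. \tag{7}$$

Lemma 1 therefore applies with $\nu=\sqrt{mK/\gamma}$. Set $p=KP/\nu$. The scheme is summarized in Algorithm 1.

**Algorithm 1** Proposed two-phase scheme

1. **Given** independent symbols $\boldsymbol s_{k,x}\sim\mathcal{CN}(\mathbf 0,p\mathbf I_L)$, $x\in\mathbb F$, at each transmitter $k$.
2. **Collision phase** ($m^4$ slots, indexed by $\mathbb F^2$). For every $x$, transmitter $k$ sends $\boldsymbol s_{k,x}$ from its first antenna in slot $(x,f_k(x))$.
3. **Repair phase** ($2Km$ slots). The transmitters take turns. Transmitter $k$ applies Lemma 1 to $\{\boldsymbol s_{k,x}\}_x$ and $\{\mathbf D_{k,x}\}_x$. Each receiver $i\ne k$ forms the vector (4), denoted by $\hat{\boldsymbol s}_{ki}$.
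4. **Cancellation.** Let $\beta_{ki}$ be the conjugate of the first entry of $\boldsymbol h_{ki}$. From its observation in slot $(x,f_i(x))$, receiver $i$ subtracts $\beta_{ki}\hat{\boldsymbol s}_{ki}$ for every $k$ that collides with $i$ at $x$.

By (7), the coefficients in $\hat{\boldsymbol s}_{ki}$ have mean one on the symbol that collided with user $i$, and mean zero on all other symbols. A single repair signal thus serves all receivers.

### 4.3. Rate Analysis and Proof of Theorem 1

The block length is $T=(m^4+2Km)L$. Since $m\le K$ and $\gamma\le1$, we have $\nu\ge m$. Each transmitter therefore uses mean energy at most

$$(m^2+m\nu)pL\le2m\nu pL=2KmLP\le TP .$$

Suppose that $k$ collides with $i$ at $x$. Given the channels, the mean energy per entry of $\hat{\boldsymbol s}_{ki}-\boldsymbol s_{k,x}$ is

$$e_{ki}=p\sum_{x'}\left(\boldsymbol h_{ki}^H\mathbf D_{k,x'}\boldsymbol h_{ki}-\text{Tr}(\mathbf D_{k,x'}\mathbf Q_{ki})\right)^2+\boldsymbol h_{ki}^H\mathbf G_k\boldsymbol h_{ki},$$

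where $\mathbf G_k$ is the matrix from Lemma 1. After cancellation, receiver $i$ holds $\beta_{ii}(\boldsymbol s_{i,x})_x$ plus independent proper Gaussian noise. The average variance of this noise is

$$\sigma_i^2=1+m^{-2}\sum_{k\text{ colliding with }i}|\beta_{ki}|^2e_{ki}.$$

For $c\ge0$, the function $t\mapsto\log(1+c/t)$ is convex. Applying Jensen's inequality to the eigenvalues of the noise covariance gives

$$r_i\ge\frac m{m^3+2K}\log\left(1+\frac{|\beta_{ii}|^2p}{\sigma_i^2}\right). \tag{8}$$

To bound $\mathbb E\,\sigma_i^2$, let $\boldsymbol g\sim\mathcal{CN}(\mathbf 0,\mathbf I)$, let $\mathbf A$ be Hermitian and let $\mathbf B\succeq\mathbf 0$. Using $\mathbb E|g_1|^{2j}=j!$, direct expansion gives

$$\mathbb E\,|g_1|^2(\boldsymbol g^H\mathbf A\boldsymbol g-\text{Tr}\,\mathbf A)^2=3A_{11}^2+4\sum_{j>1}|A_{1j}|^2+\sum_{j,l>1}|A_{jl}|^2\le3\|\mathbf A\|_F^2,$$

$$\mathbb E\,|g_1|^2\boldsymbol g^H\mathbf B\boldsymbol g=\text{Tr}\,\mathbf B+B_{11}\le2\,\text{Tr}\,\mathbf B .$$

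Write $\boldsymbol h_{ki}=\mathbf Q_{ki}^{1/2}\mathbf U\boldsymbol g$, with the unitary $\mathbf U$ chosen so that $|\beta_{ki}|^2=(\mathbf Q_{ki})_{11}|g_1|^2$. Since $\mathbf Q_{ki}\preceq\mathbf I$, these bounds and (7) yield

$$\mathbb E\,|\beta_{ki}|^2e_{ki}\le\frac{3pK}{\gamma N_t}+2\nu .$$

As $2\le m\le K$, it follows that

$$\frac{\mathbb E\,\sigma_i^2}p\le\frac\nu{KP}+\frac{3K^2}{m^2\gamma N_t}+\frac{2K}{m\gamma P}\le\frac{1+\frac34K^2+K}{\gamma\min\{P,N_t\}}\le\frac{3K^2}{2\gamma\min\{P,N_t\}} .$$

By Markov's inequality, $\sigma_i^2>(2/\epsilon)\mathbb E\,\sigma_i^2$ has probability at most $\epsilon/2$. The variable $|\beta_{ii}|^2$ is exponential with mean at least $1/\kappa$, so $|\beta_{ii}|^2<\epsilon/(2\kappa)$ also has probability at most $\epsilon/2$. Outside these two events, (8) is at least (3).

Finally, take $m$ to be the power of two with $m=tK^{1/3}$ and $1\le t<2$. It satisfies $K^{1/4}\le m\le K$, and

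$$\frac{Km}{m^3+2K}=\frac{K^{1/3}}{t^2+2/t}\ge\frac{K^{1/3}}5 .\qquad■$$

## 5. EXAMPLES AND DISCUSSIONS

*Random covariance matrices.* Let $\mathbf Q_{ki}=\mathbf U_{ki}\boldsymbol\Delta\mathbf U_{ki}^H$, with independent Haar unitary matrices $\mathbf U_{ki}$ and $\kappa^{-1}\mathbf I\preceq\boldsymbol\Delta\preceq\mathbf I$. Suppose the eigenvalues of $\boldsymbol\Delta$ have limiting mean $u$ and variance $v>0$. For fixed $K$, $\boldsymbol\Gamma_k/N_t$ converges in probability to $u^2\mathbf 1\mathbf 1^T+v\mathbf I$ as $N_t\to\infty$. Hence (A2) holds with $\gamma=v/2$ with probability tending to one.

*Capacity to within a constant factor.* Let $N_t>K$ be a power of two. Let $\boldsymbol\Delta_1,\dots,\boldsymbol\Delta_K$ be the diagonal matrices formed from distinct nonconstant rows of the Sylvester–Hadamard matrix. Set

$$\mathbf Q_{kk}=\mathbf I,\qquad\mathbf Q_{ki}=\tfrac12\left(\mathbf I+\tfrac18K^{-1/3}\boldsymbol\Delta_i\right),\quad i\ne k .$$

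Then (A1), (A2) and the condition of Theorem 2(b) hold with $\kappa=4$ and $\gamma=K^{-2/3}/256$. For $K^3\le P\le N_t$, the logarithms in (3) and in Theorem 2(b) are both $\Theta(\log P)$. The outage sum capacity is therefore $\Theta(K^{1/3}\log P)$, with constants depending only on $\epsilon$. Globally optimal beamforming attains at most $\log(1+P)+8$.

*Weighted sum rate.* Let $\alpha_1\ge\dots\ge\alpha_K>0$ be priority weights, and put $W=\max_kk^{1/3}\alpha_k$. In the regime of Corollary 1, serving only the first $k$ users, for the maximizing $k$, gives weighted multiplexing gain at least $W/5$. Conversely, removing users cannot reduce the remaining rates. Theorem 2(a), applied to the $k$ fastest users, bounds the $k$th largest individual gain by $72k^{-2/3}$; the case $k=1$ is the single-user bound. By rearrangement, Gaussian signals have weighted gain at most

$$72\sum_k\alpha_kk^{-2/3}\le72(1+\log K)W .$$

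Sorting the weights thus selects users to within a factor $O(\log K)$ of the optimal Gaussian gain.

*Limitations.* The channel must stay constant over a block that is exponentially long in $mN_t$. The quasi-static model allows this, but Algorithm 1 is not a practical code. Its gain first exceeds one at $K=28$, and the guarantee (3) saturates when $P>N_t$. We have not determined the best constant in Corollary 1. For non-Gaussian codes outside the condition of Theorem 2(b), we have only placed the exponent between $1/3$ and $1/2$.

## 6. APPENDIX: PROOFS OF THE UPPER BOUNDS

### 6.1. Real Model and Basic Inequalities

Put $n=2T$. Identify $\boldsymbol h$ with $\xi=\sqrt2(\text{Re}\,\boldsymbol h,\text{Im}\,\boldsymbol h)\in\mathcal H=\mathbb R^{2N_t}$, and treat the outputs in the same way. The noise becomes $Z\sim\mathcal N(0,\mathbf I_n)$. Link $(k,i)$ has law $\mathcal N(0,\boldsymbol\Sigma_{ki})$, where the map $\mathbf Q\mapsto\boldsymbol\Sigma$ is linear and preserves the set of eigenvalues.

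The signal of user $k$ becomes a random linear map $X_k:\mathcal H\to\mathbb R^n$. For a zero-mean $\xi$ with covariance $\boldsymbol\Sigma$, independent of $X_k$, the power constraint gives

$$\mathbb E\|X_k(\xi)\|^2\le nP\|\boldsymbol\Sigma\|. \tag{9}$$

For independent $U$ and $S$, define $\lambda(U\mid S)=\frac2nI(U;U+S)$. Channels are held fixed inside $\lambda$, and $\mathbb E\lambda$ averages over them. Below, $S$ always contains nondegenerate Gaussian noise, so all quantities are finite. We use four standard facts.

**(I1)** For independent $U,U',S$, the chain rule gives
$$\lambda(U+U'\mid S)=\lambda(U'\mid S)+\lambda(U\mid S+U').$$

**(I2)** By data processing, $\lambda(U\mid S)$ does not increase when an independent vector is added to $S$, or when the same coordinates of $U$ and $S$ are deleted. With (I1), this gives
$$\lambda(U\mid S)\le\lambda(U+U'\mid S)\le\lambda(U\mid S)+\lambda(U'\mid S).$$

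**(I3)** Let $S_1,\dots,S_J$ be independent of one another and of $(U_1,\dots,U_J)$. The $U_\ell$ may be dependent. Revealing every $U_\ell+S_\ell$ and applying the bound for parallel channels gives
$$\lambda\Big(\sum_\ell U_\ell\,\Big|\,\sum_\ell S_\ell\Big)\le\sum_\ell\lambda(U_\ell\mid S_\ell).$$

**(I4)** Let $U$ lie in a fixed subspace of dimension at most $\rho n$, with $\rho\ge1$. Let $\mathbb E\|U\|^2\le nE_0$ and $S\sim\mathcal N(0,\sigma^2\mathbf I)$. The Gaussian entropy bound and Jensen's inequality give
$$\mathbb E\lambda(U\mid S)\le\rho\log(1+E_0/\sigma^2).$$

### 6.2. A Grid of Receivers

The rate of a receiver depends only on the law of its own channels. We may therefore couple the channels of different receivers. We do so in such a way that the signals at $d_1d_2$ receivers span only $d_1+d_2$ receive dimensions.

The next lemma holds for any finite-dimensional real space $\mathcal H$, any $n$, and any independent random linear maps $X_k:\mathcal H\to\mathbb R^n$. Fix an even integer $J\ge2$, a $d_1\times d_2$ grid with $d_1d_2<K$, and a zero-mean random vector $c_k\in\mathcal H$ for each user.

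A *rectangle* is a product of a set of rows and a set of columns. A *placement* assigns distinct users $i(t)$ to the cells $t$ of a rectangle $\mathcal R$. For each placement and each unplaced user $k$, suppose a centered Gaussian array $(w_{k,t})_{t\in\mathcal R}$ in $\mathcal H$ is specified, and put

$$\tilde\xi_{k,t}=c_k/J+w_{k,t}.$$

Given the placement, the vectors $c_k$, the arrays of different users, and the inputs are all independent.

**Lemma 2** *Suppose that the following hold for every placement.*

**(C1)** *Each array has the form $w_{k,(a,b)}=g_{k,a}+g'_{k,b}$.*

**(C2)** *The restriction of an array to a subrectangle has the law specified for the restricted placement.*

**(C3)** *$\mathbb E\|X_k(c_k)\|^2\le nP'$ for all $k$, and $\mathbb E\|X_k(\tilde\xi_{k,t})\|^2\le nP'$ for all unplaced $k$.*

**(C4)** *If $i=i(t)$ and $A$ is a set of unplaced users, then*
$$\mathbb E\lambda\Big(X_i(c_i)\,\Big|\,Z+\sum_{k\in A}X_k(\tilde\xi_{k,t})\Big)\ge\varrho_i .$$

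*Then, with $C=\log(1+JK^2P')$,*

$$\sum_{i=1}^K\varrho_i\le\left(\frac K{d_1d_2}+\frac{2K(d_1+d_2)J^2}{K-d_1d_2}\right)C. \tag{10}$$

*Proof:* Order the users uniformly at random. The first $d_1d_2$ users fill the grid. The next users form $J$ groups $A_1,\dots,A_J$, each of size $s=\lfloor(K-d_1d_2)/J\rfloor$. Like the channels, the ordering is held fixed inside $\lambda$ and averaged by $\mathbb E$. For each cell $t$, define

$$S_{\ell,t}=Z_{\ell,t}+\sum_{k\in A_\ell}X_k(\tilde\xi_{k,t}),\qquad S_t=\sum_{\ell=1}^JS_{\ell,t},\qquad U_t=X_{i(t)}(c_{i(t)}),$$

where the $Z_{\ell,t}\sim\mathcal N(0,\mathbf I_n/J)$ are independent. For a set of cells $\mathcal R$, let

$$\Lambda_{\mathcal R}(U)=\lambda\big((U)_{t\in\mathcal R}\mid(S_t)_{t\in\mathcal R}\big),\qquad\Lambda_\emptyset=0 .$$

This measures how visible $U$ is when the same copy of it is added at every receiver in $\mathcal R$. By (C4),

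$$\mathbb E\Lambda_{\{t\}}(U_t)\ge\bar\varrho\triangleq\frac1K\sum_i\varrho_i .$$

*Step 1: a rectangle sees little of a user outside it.* Let $\mathcal R$ be a rectangle and let $t\notin\mathcal R$. We claim that

$$\mathbb E\Lambda_{\mathcal R}(U_t)\le\delta\triangleq\frac{J(d_1+d_2)}{s+1}\,C. \tag{11}$$

Put $k=i(t)$. Draw an array $w_k$ for the placement restricted to $\mathcal R$, and let

$$V^\pm=\big(X_k(c_k/J\pm w_{k,t'})\big)_{t'\in\mathcal R}.$$

By linearity, the constant array $(U_t)_{t'\in\mathcal R}$ equals $\frac J2V^++\frac J2V^-$. By (I3), $\Lambda_{\mathcal R}(U_t)$ is at most a sum of $J$ terms of the form $\lambda(V^\pm\mid(S_{\ell,t'})_{t'\in\mathcal R})$, one for each $\ell$.

Consider one term. Condition on the placement on $\mathcal R$ and on the set $B=A_\ell\cup\{k\}$. Then $k$ is uniform in $B$. By (C2) and the symmetry of $w_k$, the channel arrays on $\mathcal R$ of the users in $B$ are independent, and their laws do not depend on which member of $B$ is $k$.

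Write $V_l$, $l\in B$, for the corresponding signals, and $Z_\ell=(Z_{\ell,t'})_{t'\in\mathcal R}$. By (I1) and (I2), the mean of the term is

$$\frac1{s+1}\,\mathbb E\sum_{l\in B}\lambda\Big(V_l\,\Big|\,Z_\ell+\sum_{l'\in B\setminus\{l\}}V_{l'}\Big)\le\frac1{s+1}\,\mathbb E\lambda\Big(\sum_{l\in B}V_l\,\Big|\,Z_\ell\Big).$$

By (C1), $\sum_lV_l$ is an array of the form $y_a+y'_b$. Such arrays form a subspace of dimension at most $(d_1+d_2)n$. The mean energy of $\sum_lV_l$ is at most $K^2nP'$, by (C3) and because different users have independent zero-mean channels. Now (I4) proves (11).

*Step 2: visibility accumulates.* Let $U$ and $U'$ be independent of each other and of $(S_t)_t$. Apply (I1) to $\Lambda_{\mathcal R\cup\mathcal R'}(U+U')$. By (I2), restrict its first term to $\mathcal R'$ and its second term to $\mathcal R$. A second use of (I1) and (I2) gives

$$\begin{aligned}\Lambda_{\mathcal R\cup\mathcal R'}(U+U')&\ge\Lambda_{\mathcal R'}(U')+\Lambda_{\mathcal R}(U+U')-\Lambda_{\mathcal R}(U')\\&\ge\Lambda_{\mathcal R}(U)+\Lambda_{\mathcal R'}(U')-\Lambda_{\mathcal R}(U').\end{aligned} \tag{12}$$

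First apply (12) cell by cell along row $a$. The preceding cells form a rectangle, so (11) gives

$$\mathbb E\Lambda_{\text{row }a}\Big(\sum_bU_{(a,b)}\Big)\ge d_2(\bar\varrho-\delta).$$

Next apply (12) row by row. The preceding rows form a rectangle, so each subtracted term has mean at most $d_2\delta$, by (I2) and (11). Hence

$$\mathbb E\Lambda_{\text{grid}}\Big(\sum_tU_t\Big)\ge d_1d_2(\bar\varrho-2\delta). \tag{13}$$

*Step 3: a common signal occupies one receive dimension.* Constant arrays form a subspace of dimension $n$. The constant array in (13) has mean energy at most $K^2nP'$. By (I2) and (I4), the left side of (13) is at most $C$. Thus $\bar\varrho\le C/(d_1d_2)+2\delta$, and $s+1\ge(K-d_1d_2)/J$ yields (10). ■

### 6.3. Proof of Theorem 2(b) and (c)

From now on, $c_k\sim\mathcal N(0,\boldsymbol\Sigma_{kk})$. Let $d=\lfloor K^{1/3}\rfloor$, so that $d\ge K^{1/3}/2$ and $K-d^2\ge K/2$. For $d_1=d_2=d$, (10) gives

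$$\sum_i\varrho_i\le(4+8J^2)K^{1/3}\log(1+JK^2P'). \tag{14}$$

Fix $\mu\ge0$ and a symmetric matrix $\bar{\boldsymbol\Sigma}_k$ for each user, independently of the placement. Let $g_{k,a}$ and $g'_{k,b}$ be centered and jointly Gaussian with

$$\begin{aligned}\text{Cov}(g_{k,a})=\text{Cov}(g'_{k,b})&=\tfrac12\big(\bar{\boldsymbol\Sigma}_k+\mu\mathbf I-\boldsymbol\Sigma_{kk}/J^2\big),\\ \text{Cov}(g_{k,a},g'_{k,b})&=\tfrac12\big(\boldsymbol\Sigma_{k,i(a,b)}-\bar{\boldsymbol\Sigma}_k\big),\end{aligned} \tag{15}$$

and with all other pairs uncorrelated. A matrix with at most $d\times d$ blocks has norm at most $d$ times the largest norm of a block. These vectors therefore exist whenever

$$\lambda_{\min}\big(\bar{\boldsymbol\Sigma}_k+\mu\mathbf I-\boldsymbol\Sigma_{kk}/J^2\big)\ge d\max_{i\ne k}\|\boldsymbol\Sigma_{ki}-\bar{\boldsymbol\Sigma}_k\|. \tag{16}$$

The arrays $g_{k,a}+g'_{k,b}$ satisfy (C1) and (C2), and

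$$c_k/J+g_{k,a}+g'_{k,b}\sim\mathcal N(0,\boldsymbol\Sigma_{k,i(a,b)}+\mu\mathbf I). \tag{17}$$

For (b), take $\mu=0$ and let $\bar{\boldsymbol\Sigma}_k$ be one of the cross-link covariance matrices of user $k$. Let $J=2\lceil\sqrt{\kappa/2}\,\rceil$, so that $2\kappa\le J^2\le8\kappa$ and $J\le3\kappa$. The left side of (16) is at least $1/(2\kappa)$, so (16) holds.

By (17), each cell sees its true cross-link laws. Hence (C3) holds with $P'=P$, by (9). Removing interferers can only increase $\lambda$, so (C4) holds with $\varrho_i=\mathbb E\,r_i$. Now (14) proves (b).

For (c), keep this $J$ and take $d_1=1$, $d_2=\lfloor\sqrt K\rfloor$. Draw the $w_{k,t}\sim\mathcal N(0,\boldsymbol\Sigma_{k,i(t)}-\boldsymbol\Sigma_{kk}/J^2)$ independently. With one row, (C1) is automatic, and the other conditions hold as before. The coefficient of $C$ in (10) is at most $(2+8J^2)\sqrt K\le68\kappa\sqrt K$. ■

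### 6.4. Proof of Theorem 2(a)

For general covariance matrices, we satisfy (16) by taking $\mu>0$, which distorts the channel laws. For Gaussian signals, an imaginary perturbation of the real channel coordinates compensates for this distortion. Write $\jmath=\sqrt{-1}$.

**Lemma 3** *Let $\mathbf M(\xi)$ be a matrix with $n$ rows that is complex-affine in $\xi\in\mathbb C^D$, and let*
$$F(\xi)=\tfrac1n\log\det\big(\mathbf I+\mathbf M(\xi)\mathbf M(\xi)^H\big).$$
*Let $\xi\sim\mathcal N(0,\boldsymbol\Sigma)$ be real, with $\boldsymbol\Sigma\succeq\kappa^{-1}\mathbf I$. Let $\omega$ be independent of $\xi$, with independent $\mathcal N(0,\mu\mathbf I)$ real and imaginary parts. Then*

$$\mathbb EF(\xi)\le\mathbb EF(\xi+\omega)\le\mathbb EF(\xi)+\log(4+4\kappa\mu).$$

*Proof:* By the Cauchy–Binet formula, $F=\frac1n\log\sum_j|q_j|^2$, where the $q_j$ are polynomials of degree at most $n$. Hence $F$ is subharmonic on every complex line. By the sub-mean value inequality, adding an independent circularly symmetric vector to its argument cannot decrease $\mathbb EF$. This proves the first inequality.

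It also lets us enlarge the covariance of both parts of $\omega$ to $\kappa\mu\boldsymbol\Sigma\succeq\mu\mathbf I$. The perturbed vector then has the law of $\cosh\tau\,\xi'+\jmath\sinh\tau\,\xi''$, where $\xi',\xi''$ are independent copies of $\xi$, $\tau\ge0$ and $\sinh^2\tau=\kappa\mu$. For $z\ne0$, define

$$\xi(z)=\tfrac12z(\xi'-\jmath\xi'')+\tfrac12z^{-1}(\xi'+\jmath\xi'').$$

Then $\xi(1)=\xi'$, and $\xi(e^{-\tau})$ is the perturbed vector. The law of $\xi(z)$ depends only on $|z|$, because $\xi'-\jmath\xi''$ is circularly symmetric.

Each $z^nq_j(\xi(z))$ is a polynomial in $z$. Thus $F(\xi(z))+2\log|z|$ extends to a subharmonic function on $\mathbb C$, and its circular means are nondecreasing in the radius. Taking expectations gives

$$\mathbb EF(\xi(e^{-\tau}))-2\tau\le\mathbb EF(\xi').$$

Finally, $e^{2\tau}\le4\cosh^2\tau=4+4\kappa\mu$. ■

A Gaussian input can be written as $X_k(\xi)=\mathbf M_k(\xi)s_k$, with $s_k$ standard real Gaussian and $\mathbf M_k$ real and linear in $\xi$. Extend $\mathbf M_k$ complex-linearly to $\mathbb C^{2N_t}$. We apply Lemma 2 to the auxiliary network

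$$X'_k(\xi)=\mathbf M_k(\xi)(s_k+\jmath s'_k),\qquad\xi\in\mathbb C^{2N_t},$$

where $s'_k$ is an independent copy of $s_k$. Its output space is $\mathbb C^n=\mathbb R^{2n}$, so $2n$ replaces $n$ in Lemma 2 and in the definition of $\lambda$. The quantity inside the expectation in (C4) is $F_1-F_0$, where

$$F_0=\tfrac1n\log\det\Big(\mathbf I+\sum_{k\in A}\mathbf M_k(\tilde\xi_{k,t})\mathbf M_k(\tilde\xi_{k,t})^H\Big)$$

and $F_1$ has the additional summand $\mathbf M_i(c_i)\mathbf M_i(c_i)^H$. At real channel vectors, $F_1-F_0$ equals the corresponding rate in the original network.

Take $J=2$, $\bar{\boldsymbol\Sigma}_k=\mathbf 0$ and $\mu=d+1$, so that (16) holds. Set

$$w_{k,(a,b)}=g_{k,a}+g'_{k,b}+\jmath\zeta_k,$$

with independent $\zeta_k\sim\mathcal N(0,\mu\mathbf I)$. Conditions (C1) and (C2) still hold. By (17), $\tilde\xi_{k,t}$ has the law of the true real channel plus a perturbation $\omega$ as in Lemma 3. By (9) and $2\mu+1\le3K$, (C3) holds with $P'=3KP$.

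Stack the channels of the users in $A$ and condition on $c_i$. Apply the lower bound of Lemma 3 to $F_1$ and the upper bound to $F_0$. Since $4+4\kappa\mu\le6\kappa K$, condition (C4) holds with

$$\varrho_i=\mathbb E\,r_i-\log(6\kappa K).$$

Substitution in (14) proves (a). ■

### 6.5. Proof of Proposition 1

Let $\boldsymbol w_k$ be beamformers, with $p_k=\|\boldsymbol w_k\|^2$ and $I_{ki}=\boldsymbol w_k^H\mathbf Q_{ki}\boldsymbol w_k$. For an active user $i$, put $x=(e^{R_i}-1)/I_{ii}$. Its outage constraint is equivalent to [1, 2]

$$(1-\epsilon)e^x\prod_{k\ne i}(1+xI_{ki})\le1 .$$

This implies $x(1+\sum_{k\ne i}I_{ki})\le\epsilon/(1-\epsilon)\le1$. By (A1),

$$R_i\le\log\Big(1+\frac{p_i}{1+\kappa^{-1}\sum_{k\ne i}p_k}\Big).$$

A user of largest power has rate at most $\log(1+P)$. Every other user has $p_i\le\frac12\sum_kp_k$, and hence $R_i\le2\kappa p_i/\sum_kp_k$. Summing proves the first bound.

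For proper Gaussian inputs, $\mathbf X_k\overline{\boldsymbol h}=\mathbf M_k(\overline{\boldsymbol h})\boldsymbol s_k$, with $\mathbf M_k$ complex-linear and $\boldsymbol s_k\sim\mathcal{CN}(\mathbf 0,\mathbf I)$. As a function of the $K$ channels into a receiver, let

$$\Phi_i=\tfrac1T\log\det\Big(\mathbf I+\sum_{k\ge i}\mathbf M_k\mathbf M_k^H\Big),\qquad\Phi_{K+1}=0 .$$

Let $\phi_i$ be its mean when all covariance matrices equal $\mathbf I$. As in Lemma 3, adding independent circularly symmetric vectors to the channels cannot decrease $\mathbb E\Phi_i$. Scaling the channels by $\kappa^{-1/2}$ lowers $\Phi_i$ by at most $\log\kappa$. By (A1), $\mathbb E\Phi_i$ therefore lies in $[\phi_i-\log\kappa,\phi_i]$ at every receiver.

Removing the interferers $k<i$ gives $r_i\le\Phi_i-\Phi_{i+1}$ at receiver $i$. Taking means and summing,

$$(1-\epsilon)\sum_iR_i\le\phi_1+(K-1)\log\kappa\le\log(1+KP)+(K-1)\log\kappa .\qquad■$$
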